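\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XS}{\mathcal{X}_{S,+}}
\newcommand{\K}{\mathcal{K}}
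\newcommand{\J}{\mathcal{J}}

\title{Bias Floors and Variance Bounds for Sparse Covariance Estimation\\ with Linearly Dependent Basis Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Gaussian signal in white noise whose covariance matrix is an $S$-sparse nonnegative combination of known, linearly dependent $M\times M$ basis matrices. The goal is to estimate a linear function of the coefficients that is not a linear function of the covariance matrix. For rank-one basis matrices and one observation, we find an explicit threshold $S_0$, which equals $M$ in general position. For $S<S_0$, the least variance compatible with a uniform bias bound $\epsilon$ is $\exp(\Theta(\epsilon^{-1/2}))$ as $\epsilon\to0$. For $S>S_0$, there is a bias floor: the worst-case bias of every estimator grows at least linearly with the signal power, even if the coefficients are identifiable. With $T\le M$ observations and more than $M(M+1)/2$ generic basis matrices of any ranks, each coefficient has a bias floor once $S>TM-T(T-1)/2$.
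\end{abstract}

\noindent\textbf{\emph{Index Terms}---} Sparse covariance estimation, variance bound, bias--variance trade-off, Gaussian mixtures.

\section{Introduction}

Let $\s\sim\mathcal{N}(\mathbf{0},\Cm(\x))$ be a signal in $\R^M$, $M\ge2$, and let $\mathbf{n}\sim\mathcal{N}(\mathbf{0},\sigma^2\I)$ be independent noise of known variance $\sigma^2>0$. We observe
\begin{equation}\label{model}
\y=\s+\mathbf{n},\qquad\text{where}\quad \Cm(\x)\triangleq\sum_{k=1}^N x_k\Cm_k .
\end{equation}
The basis matrices $\Cm_k$ are known, nonzero, and positive semidefinite. For a known $S\in\{1,\dots,N\}$, the unknown vector $\x$ lies in
\[
\XS\triangleq\{\x\in\R_+^N : \|\x\|_0\le S\}.
\]
This is the \emph{sparse covariance model} (SCM) of Jung, Schmutzhard, Hlawatsch, and Hero \cite{JSHH}. The quantity to be estimated is $z=\g^T\x$ with a known $\g\in\R^N$, for instance the power of one source or of a group of sources.

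The variance bounds of \cite{JSHH} apply to estimators with a prescribed mean function, the main case being zero bias. They assume that the $\Cm_k$ project onto orthogonal subspaces. More generally, an unbiased estimator is available whenever
\begin{equation}\label{estimable}
\tr(\Gm\Cm_k)=g_k\quad\text{for all $k$ and some symmetric matrix }\Gm,
\end{equation}
namely $\y^T\Gm\y-\sigma^2\tr\Gm$ \cite{Rao}. Condition \eqref{estimable} can fail only for linearly dependent $\Cm_k$. That is the setting of compressive covariance sensing, where sparsity is what makes $\x$ identifiable, and identifiability extends to $S$ of order $M^2$ \cite{Pal,Fengler}.

In this paper, we determine how far the unbiased theory of \cite{JSHH} can be carried into this setting if a small bias is tolerated. Suppose that \eqref{estimable} fails. We define an integer $S_0$ by linear algebra and prove the following.
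\begin{itemize}
\item In every SCM, a uniform bias bound $\epsilon$ forces a variance of at least $\exp(c\,\epsilon^{-1/2})$ as $\epsilon\to0$. If $S<S_0$, this is attained up to the model-dependent constant $c$.
\item For rank-one basis matrices and $S>S_0$, a small bias cannot be bought with any amount of variance. If the coefficients range over $[0,B]$, the least worst-case bias is $\kappa B$, where $\kappa>0$ depends on neither $B$ nor $\sigma^2$.
\item For rank-one basis matrices in general position, $S_0=M$. An estimator with bounded bias and at most quadratically growing variance then exists if and only if $S<M$.
\item With $T\le M$ independent observations and $N>M(M+1)/2$ generic basis matrices of any ranks, each coefficient has a bias floor for $S>TM-T(T-1)/2$. For $T\ge2$ and within the range $S\le M(M+1)/4$, this number cannot in general be lowered by more than two.
\end{itemize}

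Bounds for a prescribed mean were developed further in \cite[Ch.~6]{Thesis} and, for the sparse linear model, in \cite{SLM}. It is known in general that bias reduction makes the variance diverge when no unbiased estimator of finite variance exists \cite{Doss,Liu}. Quantitative trade-offs for sparse Gaussian means appear in \cite{Derumigny}, and the number of samples needed for support recovery is studied in \cite{Ramesh}. To our knowledge, neither the rate nor the threshold above was known.

Several of our tools are borrowed. The duality between approximation and pairs of priors is standard \cite{Lepski}. Chebyshev polynomials transplanted to a half-line are used in \cite{Carpentier}, and the alternating sum in Section~\ref{sec_upper} is a ``switching component'' from discrete tomography \cite{Herman}. The bias floor is a nonidentifiability of Gaussian mixtures, which is classical when means and variances vary together \cite{Teicher,Nguyen}. Here the means are zero and the mixing measures must be sparse. We construct these measures by the argument behind partial hypoellipticity at a noncharacteristic boundary \cite[Ch.~IV]{Hormander}.

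Section~\ref{sec_form} formulates the problem and its dual. Sections~\ref{sec_var} and~\ref{sec_bias} derive bounds on the variance and on the bias. Section~\ref{sec_rankone} specializes them to rank-one basis matrices, Section~\ref{sec_multi} treats multiple observations, and Section~\ref{sec_example} gives an example with dimension-free constants. Each result is stated after its derivation.

\section{Formulation of Nearly Unbiased Estimation}\label{sec_form}

\subsection{Bias, Variance, and Obstructions}

Let $f(\y;\x)$ be the pdf of $\mathcal{N}(\mathbf{0},\Cm(\x)+\sigma^2\I)$. An \emph{estimator} is any measurable function $\hat z(\y)$ that is integrable for all $\x\in\XS$. We write $\gamma(\x)\triangleq\E_\x\{\hat z\}$ for its mean, $b(\x)\triangleq\gamma(\x)-\g^T\x$ for its bias, and $v(\x)\in[0,\infty]$ for its variance. Let $\mathcal{X}(B)\triangleq\XS\cap[0,B]^N$.

An \emph{obstruction} is a vector $\lam\in\R^N$ with
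\[
\sum_k\lambda_k\Cm_k=\mathbf{0}\qquad\text{and}\qquad \g^T\lam\ne0 .
\]
Obstructions exist exactly when \eqref{estimable} fails, which we assume from now on. For an index set $\K$, let $\mathcal{V}_\K\triangleq\ran\sum_{k\in\K}\Cm_k$, where $\ran$ denotes the range. We define
\begin{equation}\label{S0}
S_0\triangleq\min\big\{|\K| : \text{some obstruction $\lam$ has } \ran\Cm_l\subseteq\mathcal{V}_\K \text{ for all } l\in\supp\lam\big\}.
\end{equation}

\subsection{Dual Formulation}

In this subsection, we allow estimators to use $T\ge1$ independent copies of $\y$ with the same $\x$. Their joint characteristic function at $\Om\in\R^{M\times T}$ is
\[
\exp\big(-\tfrac{\sigma^2}{2}\|\Om\|_F^2-\x^T\q(\Om)\big),\qquad\text{with}\quad q_k(\Om)\triangleq\tfrac12\tr(\Om^T\Cm_k\Om).
\]
For a finite signed measure $\mu$ of compact support, let $\|\mu\|$ be its total variation and $\hat\mu(\uv)\triangleq\int e^{-\uv^T\x}d\mu(\x)$ its Laplace transform. We call $\mu$ \emph{null} if the $\mu$-mixture of the distributions of the data is zero. Equivalently,
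\begin{equation}\label{null}
\hat\mu(\q(\Om))=0\qquad\text{for all }\Om\in\R^{M\times T}.
\end{equation}
This condition does not involve $\sigma^2$. It is preserved by the dilation $\x\mapsto B\x$, because $B\q(\Om)=\q(\sqrt B\,\Om)$.

Let $\mu$ be a null measure on $\mathcal{X}(B)$. If $\x\in\mathcal{X}(B)$ is supported in a set $\K$ of size $S$, then $f(\y;\x)$ is at most a fixed multiple of $f(\y;B\mathbf{1}_\K)$. Hence Fubini's theorem applies to every estimator and gives $\int\gamma\,d\mu=0$. It follows that
\[
\Big|\int\g^T\x\,d\mu\Big|\le\|\mu\|\sup_{\mathcal{X}(B)}|b| .
\]
Conversely, the means of the bounded estimators form a linear space of continuous functions on the compact set $\mathcal{X}(B)$, and its annihilator consists of the null measures. By the Hahn--Banach theorem, the uniform distance from $\g^T\x$ to this space is the maximum of $|\int\g^T\x\,d\mu|$ over null measures with $\|\mu\|\le1$. This proves the following.

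\begin{lemma}\label{lem_dual}
For all $B>0$ and $\sigma^2>0$,
\[
\inf_{\hat z}\sup_{\x\in\mathcal{X}(B)}|b(\x)|=\kappa B,\qquad\text{where}\quad
\kappa\triangleq\max\Big\{\Big|\int\g^T\x\,d\mu\Big| : \mu\text{ null on }\mathcal{X}(1),\ \|\mu\|\le1\Big\}.
\]
\end{lemma}

We speak of a \emph{bias floor} if $\kappa>0$. A null measure has total mass zero, so twice the positive and negative parts of a maximizer are then probability measures. After dilation, they are two priors on $\mathcal{X}(B)$ that produce the same distribution of the data, while their means of $z$ differ by $2\kappa B$. If $\x$ is redrawn from an unknown prior after every $T$ observations, the average of $z$ therefore cannot be recovered even from infinitely many data.

\section{Bounds on the Estimator Variance}\label{sec_var}

In this section, $T=1$ and the ranks of the $\Cm_k$ are arbitrary. We derive the bounds for $\sigma^2=1$; the general case follows by dividing $\y$ by $\sigma$ and $\x$, $\hat z$, $\epsilon$ by $\sigma^2$. The letter $c$ denotes positive constants that depend only on the $\Cm_k$, $\g$, and $S$.

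\subsection{A Lower Bound}

We measure the failure of \eqref{estimable} by
\[
\Delta\triangleq\inf_{\Gm}\,\sup\big\{|\tr(\Gm\Cm(\x))-\g^T\x| : \x\in\XS,\ \|\Cm(\x)\|_F\le1\big\}.
\]
This number is finite because $\|\Cm(\x)\|_F\ge x_k\|\Cm_k\|_F$. For any obstruction, $\g^T\lam=\sum_k\lambda_k(g_k-\tr(\Gm\Cm_k))$, so that
\begin{equation}\label{Delta}
\Delta\ge\frac{|\g^T\lam|}{\sum_k|\lambda_k|\,\|\Cm_k\|_F}>0 .
\end{equation}

Consider an estimator with $|b|\le\epsilon$ on $\XS$ and $v(\x_0)<\infty$. Since $f(\y;\mathbf{0})\le\det(\I+\Cm(\x_0))^{1/2}f(\y;\x_0)$,
\begin{equation}\label{transfer}
v(\mathbf{0})\le\E_{\mathbf{0}}\{(\hat z-\gamma(\x_0))^2\}\le\det(\I+\Cm(\x_0))^{1/2}\,v(\x_0).
\end{equation}
Fix $\x\in\XS$ such that $\Cm=\Cm(\x)$ has $\|\Cm\|_F\le1$, and let $\rho_t\triangleq f(\y;t\x)/f(\y;\mathbf{0})$ for $0\le t<1$. On this ray, the reproducing kernel of \cite{JSHH} is
\[
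\E_{\mathbf{0}}\{\rho_{t_1}\rho_{t_2}\}=\det(\I-t_1t_2\Cm^2)^{-1/2}
=\exp\Big(\sum_{i\ge1}\frac{\tr\Cm^{2i}}{2i}(t_1t_2)^i\Big).
\]
As $0\le\tr\Cm^{2i}\le1$, comparison with $(1-t_1t_2)^{-1}$ shows that this is a power series in $t_1t_2$ with coefficients in $[0,1]$. The Hermite expansion $\rho_t=\sum_jt^jH_j(\y)$ thus has orthogonal terms with $\E_{\mathbf{0}}\{H_j^2\}\le1$. The first two are $H_0=1$ and $H_1=\frac12\tr(\Cm(\y\y^T-\I))$. Consequently,
\[
\gamma(t\x)=\sum_{j\ge0}\gamma_jt^j,\qquad |\gamma_j|\le\sqrt{v(\mathbf{0})}\quad(j\ge1),\qquad\gamma_1=\tr(\Gm\Cm),
\]
where $\Gm=\frac12\E_{\mathbf{0}}\{\hat z\,(\y\y^T-\I)\}$ is the same matrix for all $\x$.

For $d\ge1$, the Taylor polynomial of degree $d$ of $t\mapsto b(t\x)$ is therefore bounded by $\epsilon+2^{-d}\sqrt{v(\mathbf{0})}$ on $[0,\frac12]$. By Markov's inequality \cite{Borwein}, the derivative of a polynomial of degree at most $d$ on this interval is bounded by $4d^2$ times its maximum modulus. The derivative at $0$ is $\tr(\Gm\Cm)-\g^T\x$, and taking the supremum over $\x$ yields
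\[
\Delta\le4d^2\big(\epsilon+2^{-d}\sqrt{v(\mathbf{0})}\big).
\]
If $8d^2\epsilon\le\Delta$, we obtain $v(\mathbf{0})\ge4^d\epsilon^2$. Together with \eqref{transfer}, this gives our first bound.

\begin{theorem}\label{thm_lower}
Suppose that \eqref{estimable} fails and $0<\epsilon\le\Delta\sigma^2/8$. Every estimator with $|b|\le\epsilon$ on $\XS$ satisfies
\[
v(\x_0)\ge\frac{\epsilon^2\,4^{\lfloor\sqrt{\Delta\sigma^2/(8\epsilon)}\rfloor}}{\det(\I+\Cm(\x_0)/\sigma^2)^{1/2}}
\qquad\text{for all }\x_0\in\XS .
\]
\end{theorem}

\subsection{A Matching Estimator}\label{sec_upper}

Now let $S<S_0$. We first construct a suitable mean function and then an estimator that has this mean.

List the index sets of size $S$ as $\K_1,\dots,\K_L$, and put $\mathcal{V}_i\triangleq\mathcal{V}_{\K_i}$. By \eqref{S0}, there are symmetric matrices $\Gm_i$ with $\tr(\Gm_i\Cm_l)=g_l$ whenever $\ran\Cm_l\subseteq\mathcal{V}_i$. Choose vectors $\mathbf{w}_i\in\mathcal{V}_i^\perp$. For $I\subseteq\{1,\dots,L\}$, put $\om_I\triangleq\sum_{i\in I}\mathbf{w}_i$ and, if $I\neq\emptyset$, $\Gm_I\triangleq\Gm_{\max I}$. The linear map $(\mathbf{w}_1,\dots,\mathbf{w}_L)\mapsto\Cm_l\om_I$ is nonzero unless $\ran\Cm_l\subseteq\mathcal{V}_i$ for all $i\in I$. By avoiding finitely many proper subspaces and rescaling, we can thus ensure that $\|\om_I\|^2<\frac12$ and
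\begin{equation}\label{generic}
\Cm_l\om_I=\mathbf{0}\quad\Longrightarrow\quad\tr(\Gm_I\Cm_l)=g_l\qquad\text{for all $l$ and all }I\ne\emptyset .
\end{equation}
For a smooth function $\Phi(\om)$, define
\[
\mathcal{L}\Phi\triangleq\tfrac12\sum_{I\ne\emptyset}(-1)^{|I|+1}\tr\big(\Gm_I\nabla^2\Phi(\om_I)\big).
\]

Let $p$ be smooth on $[0,\infty)$ with $p'(0)=1$. Our mean function is $\gamma(\x)\triangleq\mathcal{L}[p(\om^T\Cm(\x)\om)]$. With $\Cm=\Cm(\x)$ and $u_I\triangleq\om_I^T\Cm\om_I$, it reads
\[
\gamma(\x)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\big[p'(u_I)\tr(\Gm_I\Cm)+2p''(u_I)\,\om_I^T\Cm\Gm_I\Cm\om_I\big].
\]
Every $\x\in\XS$ is supported in some $\K_i$, and then $\Cm\mathbf{w}_i=\mathbf{0}$. Adding $i$ to $I$ or removing it leaves $u_I$ unchanged, so $\sum_{I\ne\emptyset}(-1)^{|I|+1}p'(u_I)=p'(0)=1$. Hence
\[
b(\x)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\Big[p'(u_I)\sum_lx_l\big(\tr(\Gm_I\Cm_l)-g_l\big)+2p''(u_I)\,\om_I^T\Cm\Gm_I\Cm\om_I\Big].
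\]
By \eqref{generic}, only indices $l$ with $\Cm_l\om_I\ne\mathbf{0}$ contribute to the bracket. For these, $x_l\le u_I/(\om_I^T\Cm_l\om_I)\le c\,u_I$. We conclude that
\begin{equation}\label{biasbound}
\sup_{\XS}|b|\le c\,\sup_{u\ge0}\big(|up'(u)|+|u^2p''(u)|\big).
\end{equation}

For an integer $d\ge2$, substitute $u=\tan^2\theta$, $0\le\theta<\pi/2$, and choose
\[
p(u)\triangleq-\frac{3\,Q^2}{d^2-1},\qquad\text{with}\quad Q\triangleq\frac{\sin d\theta}{d\sin\theta}.
\]
Since $Q^2=1-\frac{d^2-1}{3}\theta^2+O(\theta^4)$, we have $p'(0)=1$. With $\mathcal{D}\triangleq\sin\theta\,\partial_\theta$, we have $u\partial_u=\frac12\cos\theta\,\mathcal{D}$ and
\[
|Q|\le1,\qquad \mathcal{D}Q=\cos d\theta-Q\cos\theta,\qquad
Q\,\mathcal{D}^2Q=-\sin^2d\theta-Q\cos\theta\,\mathcal{D}Q+Q^2\sin^2\theta .
\]
Thus $\mathcal{D}(Q^2)$ and $\mathcal{D}^2(Q^2)$ are bounded uniformly in $d$, and \eqref{biasbound} gives $|b|\le c/d^2$.

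It remains to realize $\gamma$. The function $dQ$ is the Chebyshev polynomial $U_{d-1}(\cos\theta)$, whose coefficients have absolute sum at most $3^d$ by the three-term recurrence. Because $\cos^2\theta=1/(1+u)$,
\[
p(u)=\sum_{j=0}^{d-1}p_j(1+u)^{-j},\qquad\text{with}\quad\sum_j|p_j|\le9^d .
\]
For $\|\om\|^2<\frac12$, let
\[
\Psi(\om,\y)\triangleq\sum_{j=1}^{d-1}p_j\int_0^\infty\frac{r^{j-1}e^{-r}}{(j-1)!}\;e^{r\|\om\|^2}\cos\big(\sqrt{2r}\,\om^T\y\big)\,dr,
\]
and set $\hat z(\y)\triangleq\mathcal{L}\Psi(\cdot,\y)$. The factor $e^{r\|\om\|^2}\cos(\sqrt{2r}\,\om^T\y)$ has mean $e^{-r\om^T\Cm\om}$, so $\Psi$ has mean $p(\om^T\Cm\om)-p_0$. The $\om$-derivatives of this factor up to order two are bounded by $c\,e^{3r/4}(1+\|\y\|^2)$. We may therefore differentiate under both integrals. This shows that $\hat z$ has mean $\gamma$ and that $|\hat z(\y)|\le c\,36^d(1+\|\y\|^2)$, whence $v(\x)\le c\,36^{2d}(1+\|\x\|_1)^2$. Choosing $d$ of order $\epsilon^{-1/2}$ leads to the following result.

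\begin{theorem}\label{thm_upper}
Let $S<S_0$. For every $0<\epsilon\le\sigma^2$, there is an estimator with
\[
|b(\x)|\le\epsilon\qquad\text{and}\qquad v(\x)\le(\sigma^2+\|\x\|_1)^2\exp\big(c\sqrt{\sigma^2/\epsilon}\big)\qquad\text{for all }\x\in\XS,
\]
where $c$ depends only on the $\Cm_k$, $\g$, and $S$.
\end{theorem}

For a fixed model with $S<S_0$ and any fixed $\x_0$, the two theorems show that the least variance at $\x_0$ under the bias bound $\epsilon$ is $\exp(\Theta(\epsilon^{-1/2}))$ as $\epsilon\to0$. One estimator attains this order at all $\x_0$. It has $2^L-1$ terms and serves only to prove tightness.

\section{A Lower Bound on the Estimator Bias}\label{sec_bias}

We now give a criterion for a bias floor, for any $T\ge1$. The idea is that an algebraic relation among the $q_k$ is a differential equation satisfied by all mean functions. If the equation is monic in $\partial/\partial x_l$, then an average of $\partial b/\partial x_l$ at $x_l=0$ is controlled by $\sup|b|$ alone, with no reference to the variance.

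Let $\J$ be an index set. We call $q_l$ \emph{integral over} $\q_\J$ if $P(\q_\J(\Om),q_l(\Om))=0$ for all $\Om$, for some real homogeneous polynomial of the form
\begin{equation}\label{monic}
P(\uv_\J,u_l)=u_l^d+\sum_{i<d}P_i(\uv_\J)\,u_l^i .
\end{equation}
After multiplying by $u_l$, we may assume $d\ge2$. Suppose that $\lam$ is an obstruction and that $q_l$ is integral over $\q_\J$ for every $l\in\supp\lam\setminus\J$. Fix a smooth probability density $\psi$ with compact support in $(0,1)^\J$.

For such an $l$, let $\phi(t)\triangleq t^{d-2}(1-t)^d/(d-2)!$ on $[0,1]$ and $\phi\triangleq0$ elsewhere. This function vanishes to order $d$ at $t=1$. At $t=0$, its first nonzero right derivative is $\phi^{(d-2)}(0)=1$. Hence its distributional derivatives $\partial^i\phi$ are finite measures for $i<d$, and $\partial^d\phi=\delta'+\tau$ with a finite measure $\tau$ on $[0,1]$. Define a measure in the variables $(\x_\J,x_l)$, with all other coordinates set to zero, by
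\begin{equation}\label{nu}
\nu_l\triangleq-\psi\otimes\tau-\sum_{i<d}\big(P_i(\partial)\psi\big)\otimes\partial^i\phi .
\end{equation}
Since $\hat\tau(u_l)=u_l^d\hat\phi(u_l)-u_l$, its Laplace transform is
\[
\hat\nu_l(\uv)=\hat\psi(\uv_\J)\big[u_l-\hat\phi(u_l)P(\uv_\J,u_l)\big].
\]
For $l\in\J$, let $\nu_l\triangleq\partial_l\psi$, a measure in the variables $\x_\J$, so that $\hat\nu_l(\uv)=\hat\psi(\uv_\J)u_l$.

If $S>|\J|$, then $\mu\triangleq\sum_{l\in\supp\lam}\lambda_l\nu_l$ is a measure on $\mathcal{X}(1)$. It is null, because
\[
\hat\mu(\q(\Om))=\hat\psi(\q_\J(\Om))\sum_l\lambda_lq_l(\Om)=0 .
\]
On the other hand, each $P$ is homogeneous of degree at least two, so $\hat\mu(\uv)=\lam^T\uv+O(\|\uv\|^2)$ near $\uv=\mathbf{0}$. This means that $\int\x\,d\mu=-\lam$. Lemma~\ref{lem_dual} now yields the criterion.

\begin{theorem}\label{thm_floor}
Let $\lam$ be an obstruction such that $q_l$ is integral over $\q_\J$ for all $l\in\supp\lam\setminus\J$. If $S>|\J|$, then, with the measures $\nu_l$ above,
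\begin{equation}\label{kappa}
\kappa\ge\frac{|\g^T\lam|}{\sum_{l\in\supp\lam}|\lambda_l|\,\|\nu_l\|}>0 .
\end{equation}
\end{theorem}

The obstruction may involve far more than $2S$ basis matrices, since the construction adds them to $\J$ one at a time. For this reason, a bias floor is compatible with identifiability of $\x$.

\section{Special Case: Rank-One Basis Matrices}\label{sec_rankone}

Let $T=1$ and $\Cm_k=\av_k\av_k^T$. Then $S_0$ is the smallest dimension of $\operatorname{span}\{\av_l:l\in\supp\lam\}$ over all obstructions $\lam$.

\subsection{The Threshold}

Take an obstruction attaining this minimum, and a basis $\{\av_j\}_{j\in\J}$ of its span, so that $|\J|=S_0$. With $\xi_j\triangleq\av_j^T\om/\sqrt2$, we have $q_j=\xi_j^2$. If $\av_l=\sum_{j\in\J}\alpha_j\av_j$, then $q_l$ is a root of
\begin{equation}\label{signs}
\prod_{\bm{\eta}\in\{\pm1\}^\J}\Big(u_l-\Big(\sum_{j\in\J}\eta_j\alpha_j\xi_j\Big)^{2}\Big).
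\end{equation}
This product is even in each $\xi_j$, so it is a polynomial of the form \eqref{monic} in $\q_\J$ and $u_l$. Theorem~\ref{thm_floor} applies, and with Theorems~\ref{thm_lower} and~\ref{thm_upper} we obtain our main result.

\begin{theorem}\label{thm_main}
Consider the SCM with one observation and arbitrary rank-one basis matrices, and suppose that \eqref{estimable} fails.
\begin{enumerate}
\item[(i)] If $S<S_0$, the bias can be made smaller than any $\epsilon>0$ on all of $\XS$. At each $\x_0\in\XS$, the least variance at which this is possible is $\exp(\Theta(\epsilon^{-1/2}))$ as $\epsilon\to0$.
\item[(ii)] If $S>S_0$, there is a $\kappa>0$ such that every estimator has $\sup_{\mathcal{X}(B)}|b|\ge\kappa B$, for all $B>0$ and $\sigma^2>0$.
\end{enumerate}
\end{theorem}

We say that the $\av_k$ are in \emph{general position} if any $M$ or fewer of them are linearly independent. Then $S_0=M$, because independent vectors have independent outer products. For almost every choice of the $\av_k$, any $M(M+1)/2$ or fewer of the $\Cm_k$ are independent as well, and $\x$ is identifiable for $S\le M(M+1)/4$. For such a choice, the whole range
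\[
M<S\le M(M+1)/4
\]
consists of identifiable models with a bias floor.

Nothing similar happens in the sparse linear model $\y=\Hm\x+\mathbf{n}$. There, every polynomial in $\Hm\x$ has an unbiased estimator. By the Stone--Weierstrass theorem, identifiability alone allows an arbitrarily small bias on compact sets. Theorem~\ref{thm_main} thus gives a strong form of the suggestion in \cite{JSHH} that sparsity helps less for covariances than for means.

\subsection{The Boundary Case}

Let the $\av_k$ be in general position, and let $S=M$. Consider an estimator whose variance grows at most quadratically,
\begin{equation}\label{growth}
\sup_{\x\in\XS}\frac{v(\x)}{(\sigma^2+\|\x\|_1)^2}<\infty .
\end{equation}
This covers every estimator bounded by a multiple of $1+\|\y\|^2$, including that of Theorem~\ref{thm_upper}. Assume that $B_i^{-1}\sup_{\mathcal{X}(B_i)}|b|\to0$ for some sequence $B_i\to\infty$. We will derive a contradiction.

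We first remove the noise. Let $F_i(\s)\triangleq B_i^{-1}\E\{\hat z(\sqrt{B_i}\,\s+\mathbf{n})\}$, where the expectation is over $\mathbf{n}$ only. If $\x\in\mathcal{X}(1)$ has exactly $M$ nonzero entries, then $\s\sim\mathcal{N}(\mathbf{0},\Cm(\x))$ has a positive density, and $\E\{F_i(\s)\}\to\g^T\x$. By Jensen's inequality, \eqref{growth}, and the assumption on the bias, $\E\{F_i^2(\s)\}\le c_0$ with $c_0$ independent of $i$ and $\x$. A subsequence of the $F_i$ therefore converges weakly in $L^2$ on every ball to a function $F$. By the same bound, it converges weakly in $L^2(\mathcal{N}(\mathbf{0},\Cm(\x)))$ for each such $\x$, so that
\begin{equation}\label{limit}
\E\{F(\s)\}=\g^T\x,\qquad\E\{F^2(\s)\}\le c_0 .
\end{equation}

Next, choose linear coordinates $\s=(\bm{\zeta},h)\in\R^{M-1}\times\R$ in which $\av_1,\dots,\av_M$ are the unit vectors. For $l\ge M$, general position gives $\av_l=\alpha_l(\mathbf{p}_l,1)$ with $\alpha_l\ne0$; in particular, $\alpha_M=1$ and $\mathbf{p}_M=\mathbf{0}$. For an obstruction $\lam$, put $\tilde\lambda_l\triangleq\alpha_l^2\lambda_l$. The blocks of $\sum_k\lambda_k\Cm_k=\mathbf{0}$ read
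\begin{equation}\label{blocks}
\sum_{l\ge M}\tilde\lambda_l=0,\qquad\sum_{l\ge M}\tilde\lambda_l\mathbf{p}_l=\mathbf{0},\qquad
\sum_{l\ge M}\tilde\lambda_l\mathbf{p}_l\mathbf{p}_l^T=-\diag(\lambda_1,\dots,\lambda_{M-1}).
\end{equation}
Take $x_1,\dots,x_{M-1}\in(0,1)$. Let $\varphi$ be the pdf of $\mathcal{N}(\mathbf{0},\diag(x_1,\dots,x_{M-1}))$ and $\chi_t$ that of $\mathcal{N}(0,t)$. If the only other nonzero entry of $\x$ is $x_l=t/\alpha_l^2$, then $\s$ has the pdf $\varphi(\bm{\zeta}-h\mathbf{p}_l)\chi_t(h)$. For small $t>0$, \eqref{limit} gives
\begin{equation}\label{Gamma}
\Gamma_l\triangleq\iint F(\bm{\zeta},h)\,\varphi(\bm{\zeta}-h\mathbf{p}_l)\,\chi_t(h)\,d\bm{\zeta}\,dh=\sum_{j<M}g_jx_j+\frac{g_lt}{\alpha_l^2}.
\end{equation}
We expand in $h$ and use \eqref{blocks} and the heat equation $\frac12\partial_{\zeta_j}^2\varphi=\partial_{x_j}\varphi$:
\[
\sum_{l\ge M}\tilde\lambda_l\,\varphi(\bm{\zeta}-h\mathbf{p}_l)=-h^2\sum_{j<M}\lambda_j\,\partial_{x_j}\varphi(\bm{\zeta})+r(\bm{\zeta},h).
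\]
In the Hermite expansion of $\varphi(\bm{\zeta}-h\mathbf{p}_l)$, the term of order $i$ has squared norm at most $(c_1h^2)^i/i!$ in $L^2(d\bm{\zeta}/\varphi)$. The remainder thus satisfies $\int r^2/\varphi\,d\bm{\zeta}\le c_2h^6e^{c_1h^2}$, where $c_1,c_2$ do not depend on $h$.

Multiply the expansion by $F\chi_t$ and integrate. By the Cauchy--Schwarz inequality and \eqref{limit} for the pdf $\varphi\chi_t$, the remainder contributes $O(t^{3/2})$ as $t\to0$. Since $h^2\chi_t=(t+2t^2\partial_t)\chi_t$, and square integrability of $F$ permits differentiation under the integral,
\[
\sum_{l\ge M}\tilde\lambda_l\Gamma_l=-(t+2t^2\partial_t)\sum_{j<M}\lambda_j\,\partial_{x_j}\Gamma_M+O(t^{3/2}).
\]
By \eqref{blocks} and \eqref{Gamma}, this says $t\sum_{l\ge M}\lambda_lg_l=-t\sum_{j<M}\lambda_jg_j+O(t^{3/2})$. Hence $\g^T\lam=0$, a contradiction. Together with Theorems~\ref{thm_upper} and~\ref{thm_main}, this proves the following.

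\begin{corollary}
Consider one observation and rank-one basis matrices in general position, and suppose that \eqref{estimable} fails. If $S=M$, every estimator satisfying \eqref{growth} has
\[
\liminf_{B\to\infty}B^{-1}\sup_{\mathcal{X}(B)}|b|>0 .
\]
An estimator that satisfies \eqref{growth} and has bounded bias on $\XS$ exists if and only if $S<M$.
\end{corollary}

\section{Multiple Observations}\label{sec_multi}

We now ask how far the threshold moves with $T\le M$ observations. Put
\[
m_T\triangleq TM-T(T-1)/2,\qquad D\triangleq M(M+1)/2,\qquad\langle\Wm,\Cm\rangle\triangleq\tr(\Wm\Cm).
\]
Let $N>D$ and $z=x_k$, and write $\Cm_l=\mathbf{A}_l\mathbf{A}_l^T$ with $\mathbf{A}_l\in\R^{M\times r_l}$ and arbitrary $1\le r_l\le M$. Matrices of this form span the symmetric matrices. Hence, for almost all $(\mathbf{A}_l)$, any $D$ of the $\Cm_l$ are independent, and an obstruction exists.

The set $\mathcal{W}\triangleq\{\Om\Om^T:\Om\in\mathbb{C}^{M\times T}\}$ of complex symmetric matrices of rank at most $T$ is an irreducible algebraic cone of dimension $m_T$. It spans all symmetric matrices. By analytic continuation of \eqref{null}, every null measure $\mu$ satisfies
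\begin{equation}\label{nullW}
\int e^{\langle\Wm,\Cm(\x)\rangle}d\mu(\x)=0\qquad\text{for all }\Wm\in\mathcal{W}.
\end{equation}

\emph{Existence of a floor.} Regard $q_l=\frac12\langle\,\cdot\,,\Cm_l\rangle$ as a linear form on $\mathcal{W}$. For $\Wm\ne\mathbf{0}$, $\langle\Wm,\mathbf{A}\mathbf{A}^T\rangle$ is a nonzero polynomial in $\mathbf{A}$. Given an algebraic subcone of positive dimension, almost every $q_l$ therefore vanishes identically on none of its components, and imposing $q_l=0$ lowers the dimension. With $\J=\{1,\dots,m_T\}$, it follows that for almost all $(\mathbf{A}_l)$, the forms $\q_\J$ have no common zero on $\mathcal{W}\setminus\{\mathbf{0}\}$.

By the Nullstellensatz, every form of sufficiently high degree on $\mathcal{W}$ then lies in the ideal generated by $\q_\J$. By induction on the degree, the coordinate ring of $\mathcal{W}$ is a finitely generated module over $\mathbb{C}[\q_\J]$. Each $q_l$ thus satisfies a monic equation over $\mathbb{C}[\q_\J]$, of degree $d$ say. Its homogeneous part of degree $d$, with coefficients replaced by their real parts, has the form \eqref{monic} and vanishes for real $\Om$. Theorem~\ref{thm_floor} gives $\kappa>0$ for $S>m_T$.

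\emph{A converse for almost all basis matrices.} Let $T\ge2$ and $h=\lfloor T/2\rfloor$, and let $\mathbf{U}$ consist of the first $h$ columns of $\I$. For every $\Hm\in\mathbb{C}^{M\times h}$, the matrix $\mathbf{U}\Hm^T+\Hm\mathbf{U}^T$ lies in $\mathcal{W}$. By \eqref{nullW}, the image of a null measure under $\x\mapsto\Cm(\x)\mathbf{U}$ has zero Laplace transform, so it vanishes. The matrices $\mathbf{A}\mathbf{A}^T\mathbf{U}$ span a space of dimension $m_h$, so for almost all $(\mathbf{A}_l)$, any $m_h$ of the $\Cm_l\mathbf{U}$ are independent. If $2S\le m_h$, the map is then injective on $\XS$. The only null measure on $\mathcal{X}(1)$ is zero, and $\kappa=0$.

\emph{A nearly matching converse.} Let $T\ge2$, $S\le m_T-2$, and $2S\le D$. The real symmetric matrices of rank $T$ form a real-analytic manifold of dimension $m_T$. Fix a point $\Wm_*$ of it with trace zero. The linear forms $\langle\,\cdot\,,\Cm\rangle$ that vanish at $\Wm_*$ restrict to a space of dimension $m_T-1$ on the tangent space at $\Wm_*$. We can thus choose $N$ positive definite matrices near $\I$, all orthogonal to $\Wm_*$, such that any $S$ of them define independent forms on this tangent space.

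By the implicit function theorem, all tuples $(\Cm_l)$ in an open neighborhood $\mathcal{O}$ of this choice have the following property. For each $\K$ of size $S$, there is a connected real-analytic manifold $\mathcal{Z}_\K$ of dimension $m_T-S$, consisting of real matrices of rank $T$, at each point of which the forms $\q_\K$ vanish and are independent on the tangent space of $\mathcal{W}$.

We use the following form of Bertini's theorem \cite[Prop.~18.10]{Harris}. If an irreducible complex projective variety of dimension at least two spans its ambient space, then a general hyperplane section is irreducible and spans the hyperplane. Since $S\le m_T-2$, this can be applied $S$ times. For almost all tuples in $\mathcal{O}$ and each $\K$, the cone $\mathcal{W}\cap\{\q_\K=\mathbf{0}\}$ is therefore irreducible, has dimension $m_T-S$, and spans $\{\q_\K=\mathbf{0}\}$. The real manifold $\mathcal{Z}_\K$ has the same dimension, so it is Zariski dense in this cone and spans the same space.

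Let $\mu$ be null on $\mathcal{X}(1)$, and fix $\K$. If $\x\in\XS$ and $\supp\x\not\subseteq\K$, then $\Cm(\x)\notin\operatorname{span}\{\Cm_l\}_{l\in\K}$, because any $2S$ basis matrices are independent. The analytic function $\langle\,\cdot\,,\Cm(\x)\rangle$ is then nonzero almost everywhere on $\mathcal{Z}_\K$. By Fubini's theorem, some $\Wm=\Om\Om^T\in\mathcal{Z}_\K$ satisfies $\langle\Wm,\Cm(\x)\rangle\ne0$ for $|\mu|$-almost all such $\x$. For $\Hm\in\mathbb{C}^{M\times T}$, insert
\[
\mathrm{i}t\Big(\Om+\frac{\Hm}{\mathrm{i}t}\Big)\Big(\Om+\frac{\Hm}{\mathrm{i}t}\Big)^T=\mathrm{i}t\Wm+\Om\Hm^T+\Hm\Om^T+O(1/t)
\]
into \eqref{nullW}, average over $t\in[t_0,2t_0]$, and let $t_0\to\infty$. As $\Wm$ is real, bounded convergence gives
\[
\int_{\{\supp\x\subseteq\K\}}\exp\big(\langle\Om\Hm^T+\Hm\Om^T,\Cm(\x)\rangle\big)\,d\mu(\x)=0 .
\]
The matrices $\Om\Hm^T+\Hm\Om^T$ make up the tangent space of $\mathcal{W}$ at $\Wm$, on which the forms $\q_\K$ are independent. The restriction of $\mu$ to $\{\supp\x\subseteq\K\}$ thus has zero Laplace transform. Since $\K$ was arbitrary, $\mu=0$. We collect the three results.

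\begin{theorem}\label{thm_multi}
Consider estimation of one coefficient $x_k$ from $T\le M$ independent observations, with $N>M(M+1)/2$ basis matrices $\Cm_l=\mathbf{A}_l\mathbf{A}_l^T$.
\begin{enumerate}
\item[(i)] For any prescribed ranks and almost all $(\mathbf{A}_l)$, there is a bias floor if $S>m_T$.
\item[(ii)] For $T\ge2$, any prescribed ranks, and almost all $(\mathbf{A}_l)$, there is no bias floor if $2S\le m_{\lfloor T/2\rfloor}$.
\item[(iii)] If $T\ge2$, $S\le m_T-2$, and $S\le M(M+1)/4$, there is no bias floor for almost all members of a nonempty open set of tuples of positive definite basis matrices.
\end{enumerate}
\end{theorem}

By (i) and (ii), the generic threshold is of order $TM$ for $2\le T\le M$. By (iii), the number $m_T$ in (i) cannot be lowered by more than two within the stated range.

\section{An Explicit Example}\label{sec_example}

The constants so far depend on the basis matrices. We show that those in the lower bounds need not decay with the dimension. Let $T=1$ and $M=3n$ with $n\ge4$, and label the unit vectors of $\R^M$ as $\mathbf{e}_i,\mathbf{e}'_i,\mathbf{e}''_i$ with $i\in\mathbb{Z}_n$. The basis matrices are the rank-one projections onto these $M$ vectors and onto
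\[
\av^+_{ij}\triangleq(\mathbf{e}_i+\mathbf{e}'_j+\mathbf{e}''_{i+j})/\sqrt3,\qquad
\av^-_{ij}\triangleq(\mathbf{e}_i+\mathbf{e}'_j+\mathbf{e}''_{i+j+1})/\sqrt3,\qquad i,j\in\mathbb{Z}_n .
\]
Let $z$ be the total power of the $n^2$ sources $\av^+_{ij}$.

If $\sum_k\lambda_k\Cm_k=\mathbf{0}$, the three off-diagonal blocks give $\lambda^-_{ij}=-\lambda^+_{ij}$ and $\lambda^+_{ij}=\lambda^+_{i,j-1}=\lambda^+_{i-1,j}$. The diagonal then forces the coefficients of the unit vectors to vanish. Up to scale, the only dependency is therefore $\lambda^\pm_{ij}=\pm1$, and it has $\g^T\lam=n^2$. Two nonnegative vectors can differ by a nonzero multiple of $\lam$ only if each has at least $n^2$ nonzero entries. Hence $\x$ is identifiable for $S<n^2$. A vector orthogonal to all $\av^\pm_{ij}$ is constant on each of the three blocks, with constants summing to zero, so $S_0=M-2$.

Apply Theorem~\ref{thm_floor} with $\J$ indexing the unit vectors and with $\psi$ a product of copies of one fixed density. For each $\av^\pm_{ij}$, take the polynomial \eqref{signs} in the three relevant coordinates. The measures \eqref{nu} agree up to a relabeling of coordinates, and the remaining factors of $\psi$ are probability densities. Thus $\|\nu_l\|$ is an absolute constant $c_*$, and \eqref{kappa} gives $\kappa\ge1/(2c_*)$.

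\begin{corollary}
In this model, the bias can be made arbitrarily small on $\XS$ if $S\le M-3$. If $M<S<M^2/9$, then $\x$ is identifiable, but every estimator has $\sup_{\mathcal{X}(B)}|b|\ge\kappa_0B$, where $\kappa_0>0$ is an absolute constant.
\end{corollary}

The variance bound is dimension-free as well, since \eqref{Delta} gives $\Delta\ge\frac12$. For any $S$, Theorem~\ref{thm_lower} shows that a bias bound of $10^{-4}\sigma^2$ forces $v(\mathbf{0})\ge10^{-8}\,4^{25}\sigma^4>10^7\sigma^4$. Removing any one of the $2n^2$ vectors $\av^\pm_{ij}$ restores \eqref{estimable}, and with it exact unbiasedness for every $S$.

\section{Conclusion}

We studied nearly unbiased estimation in the SCM when a linear dependence among the basis matrices rules out the quadratic unbiased estimator. For rank-one basis matrices and one observation, the answer changes at an explicit sparsity $S_0$. Below $S_0$, a bias $\epsilon$ costs a variance $\exp(\Theta(\epsilon^{-1/2}))$. Above it, a bias proportional to the signal power is unavoidable, although the model may remain identifiable up to much larger $S$. For more than $M(M+1)/2$ generic basis matrices and $2\le T\le M$ observations, the threshold is of order $TM$. We settled the case $S=S_0$ only in general position and under the growth condition \eqref{growth}. That case in full generality remains open, as does the exact generic threshold for $T\ge2$.

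\end{document}
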